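# The least numerical viscosity for uniformly polynomially stable approximations of second order evolution equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vibrating systems with bounded damping whose energy decays like $t^{-1/(2\beta+1)}$, $\beta>-\frac12$, because of a weakened observability inequality. They are discretized by the midpoint rule with a numerical viscosity of size $\varepsilon$, and by any conforming Galerkin method of order $h$ in the energy norm. We prove that the decay rate is kept uniformly when $\varepsilon\gtrsim(\Delta t)^{4(\beta+1)}+h^{4(\beta+1)/(\beta+2)}$. For each $\beta$ we construct a system and finite element spaces for which this much viscosity is necessary. Thus the viscosity $h^2+(\Delta t)^2$ suffices for the whole class exactly when $\beta\ge0$. For the wave equation on a square with constant damping on a lateral strip, whose energy decays like $t^{-4/3}$, we give locally refined meshes on which the best uniform power with this viscosity is $t^{-1}$.

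## 1 Introduction

Let $X$ and $Y$ be Hilbert spaces, let $\mathcal A$ be a self-adjoint operator in $X$ with compact inverse, normalized by $\mathcal A\ge I$, and let $\mathcal B\in\mathfrak L(Y,X)$. Put $V=D(\mathcal A^{1/2})$ and $\|u\|_V=\|\mathcal A^{1/2}u\|$. We use complex scalars. For real operators, all the decay estimates below are equivalent to their real versions. The damped system and its energy are

$$\ddot w+\mathcal Aw+\mathcal B\mathcal B^*\dot w=0,\qquad E(t)=\tfrac12\big(\|w(t)\|_V^2+\|\dot w(t)\|^2\big).\tag{1}$$

Fix $\beta>-\frac12$ and write throughout

$$p=2\beta+1>0 .$$

The *weakened observability inequality* requires that, for some $T,c>0$, the solutions of $\ddot\phi+\mathcal A\phi=0$ with data in $D(\mathcal A)\times V$ satisfy

$$\int_0^T\|\mathcal B^*\dot\phi(t)\|^2dt\ge c\big(\|\mathcal A^{-\beta}\phi(0)\|^2+\|\mathcal A^{-\beta-\frac12}\dot\phi(0)\|^2\big).\tag{2}$$

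By [3], it implies

$$E(t)\le C(1+t)^{-1/p}\big(\|\mathcal Aw(0)\|^2+\|\dot w(0)\|_V^2\big).\tag{3}$$

We discretize (1) with finite dimensional spaces $V_h\subset V$, $0<h\le1$, of which we assume only that

$$\inf_{v\in V_h}\|u-v\|_V\le C_0h\|\mathcal Au\|,\qquad u\in D(\mathcal A).\tag{4}$$

Piecewise linear elements for the Dirichlet Laplacian, on any shape regular meshes of a convex polygon, have this property.

Spurious high frequencies may destroy the uniformity of the decay after discretization, and numerical viscosity is a classical remedy. For exponential decay, a viscosity of size $h^2$ is used for finite differences in [18], Galerkin methods are treated under a gap condition in [16], and a viscosity of size $(\Delta t)^2$ is used for the midpoint rule in [9]. Ervedoza [7] and Miller [15] transfer exact observability to the low frequencies of general Galerkin approximations. Nonlinear dampings are considered in [2].

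The closest results on polynomial decay are those of Abdallah, Nicaise, Valein and Wehbe [1] for space discretizations and of Hajjej [10] for time discretizations. Both verify their hypotheses through gap conditions on the spectrum. See also [11] for time-discrete polynomial observability. In [10] the estimate (3) is recovered with the viscosity $(\Delta t)^2$, while fully discrete schemes and the optimality of the filtering scale are left open.

These works give sufficient amounts of viscosity. Our aim is to find the least one. We obtain the following.

i) Under (2) and (4), the fully discrete scheme (6) below satisfies (3) uniformly as soon as, for a fixed $a>0$,

$$\varepsilon\ge a\Big((\Delta t)^{4(\beta+1)}+h^{\frac{4(\beta+1)}{\beta+2}}\Big).\tag{5}$$

No gap condition, inverse inequality or CFL condition is needed.

ii) For every $\beta>-\frac12$, condition (5) is necessary, as $h\to0$, for a certain finite element approximation of two coupled strings. This system satisfies (2) and the weaker of the two gap conditions of [10]. When $\beta=0$ it is the first example of that paper.

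iii) With $\varepsilon=h^2+(\Delta t)^2$, the best decay exponent valid for all systems and spaces satisfying (2) and (4) is $1/\max(2\beta+1,\beta+1)$. Slow rates are therefore always preserved, but rates faster than $1/t$ can be lost. For instance, $t^{-2}$ can become $t^{-4/3}$.

iv) For the wave equation on a square, with a bounded damping that is bounded below on some open set, the same viscosity gives the rate $1/t$ for all spaces satisfying (4). If a strip parallel to a side is undamped, then on meshes refined once inside that strip no better power is uniform.

The power of $h$ in (5) has a simple meaning. The Galerkin method may move a frequency $\mu$ by $h^2\mu^3$, whereas (2) only withstands perturbations of size $\mu^{-p}$. From the frequency $\mu=h^{-2/(p+3)}$ on, the viscous damping $\varepsilon\mu^2$ must therefore supply the required rate $\mu^{-2p}$ by itself.

Section 2 contains the discrete observability estimates. In Section 3 we state the main result, prove its positive part, and give a criterion for slow decay. The two constructions are in Section 4, and Section 5 lists some comments and open questions.

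The letters $c,C$ denote positive constants independent of $h,\Delta t,\varepsilon$, and $F\sim G$ means $cG\le F\le CG$.

## 2 Observability of fully discrete systems

Define $\mathcal A_h:V_h\to V_h$ by $\langle\mathcal A_hu,v\rangle=\langle u,v\rangle_V$. Let $\mathcal B_h$ be $\mathcal B$ followed by the $X$-orthogonal projection onto $V_h$. On $H_h=V_h\times V_h$, with the norm of $V\times X$, set

$$A=\begin{pmatrix}0&I\\-\mathcal A_h&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\ \mathcal B_h\end{pmatrix},\qquad B^*(w,v)=\mathcal B^*v .$$

We omit the index $h$ on $A$ and $B$. The operator $A$ is skew-adjoint, and its eigenvalues $i\mu$ satisfy $|\mu|\ge1$. We write $|A|=(-A^2)^{1/2}$, and $P_\rho$ for the spectral projection onto the frequencies $|\mu|\le\rho$.

Let $\tau=\Delta t\in(0,1]$, $t_k=k\tau$ and $\varepsilon\ge0$. We study the scheme of [9, 10] with a free viscosity coefficient:

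$$\frac{\tilde z^{k+1}-z^k}{\tau}=(A-BB^*)m^k,\qquad m^k=\frac{z^k+\tilde z^{k+1}}2,\qquad \frac{z^{k+1}-\tilde z^{k+1}}\tau=\varepsilon A^2z^{k+1}.\tag{6}$$

Put $E^k=\frac12\|z^k\|^2$. The two steps give $\|\tilde z^{k+1}\|^2=\|z^k\|^2-2\tau\|B^*m^k\|^2$ and $\|\tilde z^{k+1}\|^2\ge\|z^{k+1}\|^2+2\tau\varepsilon\|Az^{k+1}\|^2$. Hence $\|m^k\|\le\|z^k\|$ and

$$E^{k+1}+\tau d_k\le E^k,\qquad d_k:=\|B^*m^k\|^2+\varepsilon\|Az^{k+1}\|^2.\tag{7}$$

We use (2) only through the following test of Hautus type. Such tests are studied in [15, 6].

**Lemma 2.1.** *If (2) holds, there is $K>0$ such that*

$$\|u\|\le Ks^p\big(s^{-1}\|(\mathcal A-s^2)u\|+\|\mathcal B^*u\|\big),\qquad s\ge\tfrac12,\ u\in D(\mathcal A).\tag{8}$$

*Proof.* Apply (2) to $\phi(t)=-i\mathcal A^{-1/2}e^{it\mathcal A^{1/2}}u$. Since $\|\dot\phi(t)-e^{ist}u\|\le t\|(\mathcal A^{1/2}-s)u\|$, we get

$$\|\mathcal A^{-p/2}u\|\le C\big(\|(\mathcal A^{1/2}-s)u\|+\|\mathcal B^*u\|\big).$$

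Splitting $u$ at the frequency $s+1$ gives $\|u\|\le(s+1)^p\|\mathcal A^{-p/2}u\|+\|(\mathcal A^{1/2}-s)u\|$. Finally, $\|(\mathcal A^{1/2}-s)u\|\le s^{-1}\|(\mathcal A-s^2)u\|$. ∎

In the rest of this section we assume (4) and (8). The next lemma adapts the lifting argument of [7, 15].

**Lemma 2.2.** *There are $c_0,C>0$ such that, if $s\ge\frac12$ and $h^2s^{p+3}\le c_0$, then*

$$\|v\|\le Cs^p\big(s^{-1}\|(\mathcal A_h-s^2)v\|+\|\mathcal B^*v\|\big),\qquad v\in V_h.$$

*Proof.* Let $r=(\mathcal A_h-s^2)v$, $u=\mathcal A^{-1}\mathcal A_hv$ and $e=u-v$. Then $e$ is $V$-orthogonal to $V_h$. By (4), $\|e\|_V\le C_0h\|\mathcal A_hv\|$ and $\|e\|^2=\langle e,\mathcal A^{-1}e\rangle_V\le C_0h\|e\|_V\|e\|$. Thus

$$\|e\|\le C_0^2h^2\big(\|r\|+s^2\|v\|\big).$$

As $(\mathcal A-s^2)u=r-s^2e$, inequality (8) yields

$$\|v\|\le Ks^p\big(s^{-1}\|r\|+\|\mathcal B^*v\|\big)+Cs^{p+1}\|e\| .$$

The last term is at most $Cc_0(s^{-2}\|r\|+\|v\|)$. We conclude by taking $c_0$ small. ∎

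For the time discretization we introduce

$$J=(I-\tfrac\tau2A)^{-1},\qquad U=(I+\tfrac\tau2A)J,\qquad \gamma(s)=\frac{1+i\tau s/2}{1-i\tau s/2},\qquad\kappa(s)=\big(1+\tfrac14\tau^2s^2\big)^{1/2}.$$

The operator $U$ is unitary and $\|J\|\le1$. We consider filtering parameters $\rho$ such that

$$\rho\ge1,\qquad\tau\rho\le1,\qquad h^2(2\rho)^{p+3}\le c_0.\tag{9}$$

**Proposition 2.1.** *Under (9), for all $x\in H_h$ and $|\zeta|=1$,*

$$\big\||A|^{-p}P_\rho x\big\|\le C\big(\tau^{-1}\|(\zeta-U)x\|+\|B^*Jx\|\big),\tag{10}$$

*with $C$ independent of $\rho$.*

*Proof.* By continuity we may take $\zeta=\gamma(s)$ with $s\in\mathbb R$. Put $F=\tau^{-1}\|(\zeta-U)x\|$. At the frequency $\mu$, the operator $\tau^{-1}(\zeta-U)$ is multiplication by a number of modulus

$$\frac{|\gamma(s)-\gamma(\mu)|}{\tau}=\frac{|s-\mu|}{\kappa(s)\kappa(\mu)}.\tag{11}$$

If $\min(|s|,|\mu|)\le2\rho$, the denominator on the right is at most $\sqrt2(\sqrt2+|s-\mu|/2)$. If moreover $|s-\mu|\ge\frac12$, the quotient is bounded below by an absolute constant. This gives $\|P_\rho x\|\le CF$, and hence (10), when $|s|>2\rho$.

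Now let $|s|\le2\rho$, and let $x_1$ be the component of $x$ on the frequencies $|\mu-s|<\frac12$. Then $\|x-x_1\|\le CF$, so we may assume $x_1\neq0$. In this case $|s|\ge\frac12$, and the frequencies of $x_1$ have the sign of $s$ and satisfy $|\mu|\sim|s|$.

Write $Jx_1=(w,v)$, so that $v=\pm i\mathcal A_h^{1/2}w$. We have $\|x_1\|\le C\|v\|$ and $\|\mathcal B^*v\|\le\|B^*Jx\|+CF$. By (11),

$$\|(\mathcal A_h-s^2)v\|\le C|s|\,\|(is-A)Jx_1\|\le C|s|F .$$

Lemma 2.2 gives $|s|^{-p}\|x_1\|\le C(F+\|B^*Jx\|)$, and (10) follows. ∎

We pass to solutions of the damped scheme by a cut-off in time and Parseval's identity, as in [5] and, for time-discrete conservative systems, [8].

**Proposition 2.2.** *Under (9), for every $\varepsilon\ge0$, the solutions of (6) satisfy*

$$\tau\sum_{k\ge n}\big\||A|^{-p}P_\rho z^k\big\|^2\le CE^n,\qquad n\ge0.\tag{12}$$

*Proof.* It suffices to treat $n=0$. The first step of (6) gives

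$$\tilde z^{k+1}=Uz^k-\tau JBB^*m^k,\qquad Jz^k=m^k+\tfrac\tau2JBB^*m^k.\tag{13}$$

Let $Q$ be the spectral projection onto the frequencies with $\varepsilon\mu^2\le1$. Both $\|\varepsilon A^2Qz\|^2$ and $\|(I-Q)z\|^2$ are at most $\varepsilon\|Az\|^2$. Therefore, for $k\ge1$,

$$\tau^{-2}\|Q(z^{k+1}-Uz^k)\|^2+\|B^*JQz^k\|^2+\|(I-Q)z^k\|^2\le C(d_k+d_{k-1}).\tag{14}$$

For $R>2$ put $\chi_k=\max\{0,\min(t_k,1,R-t_k)\}$ and $x^k=\chi_kQz^k$, with $x^k=0$ for $k\le0$. Then

$$x^{k+1}-Ux^k=(\chi_{k+1}-\chi_k)Qz^{k+1}+\chi_kQ(z^{k+1}-Uz^k),\qquad\tau^{-1}\sum_k|\chi_{k+1}-\chi_k|^2\le2 .$$

Apply (10) to $x=\sum_kx^k\zeta^{-k}$, square, and integrate over $|\zeta|=1$. With (14) and (7) we obtain

$$\tau\sum_k\chi_k^2\big\||A|^{-p}P_\rho Qz^k\big\|^2\le CE^0+C\tau\sum_{k\ge0}d_k\le CE^0.$$

Let $R\to\infty$. The indices with $t_k<1$ contribute at most $4E^0$ to (12). For the other indices, the components $(I-Q)z^k$ are controlled by (14) and (7). ∎

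## 3 Polynomial stability with the least viscosity and main result

Given $q>0$ and $M>0$, we consider the estimate

$$E^k\le\frac{M}{(1+t_k)^{1/q}}\,\|Az^0\|^2\qquad\text{for all }k\ge0,\ z^0\in H_h.\tag{15}$$

Here $\|Az^0\|^2=\|\mathcal A_hw_0\|^2+\|w_1\|_V^2$ for $z^0=(w_0,w_1)$. This is the minimum of the squared norm in (3) over all data whose $V$-orthogonal projections onto $V_h$ are $w_0,w_1$. So (15) with $q=p$ is the discrete form of (3).

**Theorem 3.1.** *Let $\beta>-\frac12$ and $p=2\beta+1$.*

*(i) Assume (4), and assume (2) or only its consequence (8). Let $q\ge p$ and $a>0$. There is $M$, depending only on $p,q,a,K,C_0$ and $\|\mathcal B\|$, such that (15) holds for all $h,\tau\in(0,1]$ and all*

$$\varepsilon\ge a\Big(\tau^{2q+2}+h^{\frac{4(q+1)}{p+3}}\Big).\tag{16}$$

*(ii) There are a system satisfying (2) and piecewise linear finite element spaces $V_h$, $h=1/N$, satisfying (4), with the following property. For every $q\in[p,p+1)$ and $M>0$ there is $c>0$ such that, if (15) holds for some $h\le c$, $\tau\in(0,1]$ and $\varepsilon\ge0$, then*

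$$\varepsilon\ge c\,h^{\frac{4(q+1)}{p+3}}.$$

*If $q=p$, then also $\varepsilon\ge c\,\tau^{2p+2}$.*

For $q=p$, condition (16) is (5).

**Corollary 3.1.** *Let $\varepsilon=h^2+\tau^2$ and $q_*=\max(2\beta+1,\beta+1)$. Under (2) and (4), estimate (15) holds with $q=q_*$, uniformly in $h,\tau\in(0,1]$. For the system and spaces of Theorem 3.1(ii), it holds uniformly for no $q<q_*$, even if one imposes $\tau=h$.*

Part (ii) and the corollary are proved in Section 4.1. For part (i) we need to propagate the regularity of the data. The viscous step does not commute with the damped step, so we use the truncated weight $\Lambda=\min(|A|,\rho)$.

**Lemma 3.1.** *If $\rho\ge1$, $\tau\rho\le1$ and $\varepsilon\rho\le1$, the solutions of (6) satisfy $\|\Lambda z^k\|\le C\|Az^0\|$ for all $k$, with $C$ depending only on $\|\mathcal B\|$.*

*Proof.* Let $S$ be the contraction $z^k\mapsto z^{k+1}$, and put $G=\tau^{-1}\big((I-\tau\varepsilon A^2)^{-1}U-I\big)$. By (13),

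$$\|\tau^{-1}(S-I)-G\|\le\|\mathcal B\|^2 .$$

At the frequency $\mu$, $G$ is multiplication by $(\nu\gamma(\mu)-1)/\tau$, where $\nu=(1+\tau\varepsilon\mu^2)^{-1}$. Since $1-\nu\le|\nu\gamma-1|$, we have $|\gamma-1|\le2|\nu\gamma-1|$. By (11) with $s=0$,

$$\tfrac13\min(|\mu|,\rho)\le\frac{|\mu|}{2\kappa(\mu)}\le\frac{|\nu\gamma(\mu)-1|}\tau\le|\mu|+\varepsilon\mu^2 .$$

The right side is at most $2|\mu|$ when $|\mu|\le\rho$.

Let $y^k=S^kP_\rho z^0$. Then $\|y^{k+1}-y^k\|\le\|y^1-y^0\|$, whence

$$\tfrac13\|\Lambda y^k\|\le\|Gy^k\|\le\|Gy^0\|+2\|\mathcal B\|^2\|y^0\|\le C\|Az^0\| .$$

For the remaining part, $\|\Lambda S^k(I-P_\rho)z^0\|\le\rho\|(I-P_\rho)z^0\|\le\|Az^0\|$. ∎

*Proof of Theorem 3.1(i).* Set $\rho=\delta\varepsilon^{-1/(2q+2)}$. By (16) we can fix $\delta\in(0,1]$, depending only on $a,p,q,c_0$, so that the last two conditions of (9) hold.

If $\rho<1$, then $\varepsilon>\delta^{2q+2}$ and (7) gives $(1+2\delta^{2q+2}\tau)E^{k+1}\le E^k$. The decay is then uniformly exponential, which implies (15).

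Suppose $\rho\ge1$. Then $\varepsilon\rho\le\varepsilon\rho^{2q+2}\le1$, so Lemma 3.1 applies. Since $q\ge p$,

$$\|\Lambda^{-q}z\|^2\le\big\||A|^{-p}P_\rho z\big\|^2+\rho^{-2q-2}\|Az\|^2\le\big\||A|^{-p}P_\rho z\big\|^2+C\varepsilon\|Az\|^2 .$$

Use this for $z=z^k$, $k>n$, and use $\|\Lambda^{-q}z^n\|^2\le2E^n$. By (12) and (7),

$$\tau\sum_{k\ge n}\|\Lambda^{-q}z^k\|^2\le CE^n .$$

Hölder's inequality gives $\|z\|^{2(1+q)}\le\|\Lambda^{-q}z\|^2\|\Lambda z\|^{2q}$. By Lemma 3.1, the nonincreasing sequence $\mathcal H_k=E^k/\|Az^0\|^2\le1$ therefore satisfies

$$F_n:=\tau\sum_{k\ge n}\mathcal H_k^{1+q}\le C\mathcal H_n .$$

We finish as for the integral inequalities of [13]. We have $F_n-F_{n+1}=\tau\mathcal H_n^{1+q}\ge c\tau F_n^{1+q}$. By convexity, $F_{n+1}^{-q}-F_n^{-q}\ge qc\tau$ as long as $F_{n+1}>0$. Thus $F_n\le Ct_n^{-1/q}$ for $n\geq1$. Since $t_n\mathcal H_{2n}^{1+q}\le F_n$, we get $\mathcal H_{2n}\le Ct_n^{-1/q}$. Monotonicity and $\mathcal H_k\le1$ now give (15). ∎

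Both lower bounds rest on the next lemma. Its useful feature is that a residual in the range of $\mathcal B_h$ enters only through its square.

**Lemma 3.2.** *Let $w\in V_h$ with $\|w\|=1$, and put $s=\|w\|_V$. Suppose that $\|\mathcal A_hw\|\le2s^2$ and*

$$(\mathcal A_h-s^2)w=s(\mathcal B_hg+r),\qquad g\in Y,\ r\in V_h.\tag{17}$$

*If (15) holds for some $q,M>0$, then*

$$\eta:=4\varepsilon s^2+\frac{\|g\|^2+\|\mathcal B^*w\|^2+\|r\|}{\kappa(s)}\ \ge\ \frac18\,(32M)^{-q}s^{-2q}.\tag{18}$$

*Proof.* Take $z^0=\varphi:=2^{-1/2}\big(w/(is),\,w\big)$. Then $\|\varphi\|=1$, $\|A\varphi\|\le2s$, and

$$(is-A)\varphi=-\tfrac i{\sqrt2}\big(Bg+(0,r)\big).$$

The scalar product of the first equation of (6) with $\varphi$ reads

$$\big(1-\tfrac{i\tau s}2\big)\langle\tilde z^{k+1},\varphi\rangle-\big(1+\tfrac{i\tau s}2\big)\langle z^k,\varphi\rangle=\tau\big\langle m^k,(is-A-BB^*)\varphi\big\rangle .$$

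As $\|m^k\|\le1$, the right side has modulus at most

$$\tau\|B^*m^k\|\big(\|g\|^2+\|\mathcal B^*w\|^2\big)^{1/2}+\tau\|r\|.$$

The viscous step gives $|\langle z^{k+1}-\tilde z^{k+1},\varphi\rangle|\le2s\tau\varepsilon\|Az^{k+1}\|$. By the Cauchy–Schwarz inequality,

$$|\langle z^{k+1},\varphi\rangle|\ge|\langle z^k,\varphi\rangle|-\tau\sqrt{\eta d_k}-\tau\eta .$$

Since $\tau\sum_k d_k\le\frac12$, it follows that $\|z^k\|\ge1-\sqrt{\eta t_k/2}-\eta t_k$. Hence $E^k\ge\frac18$ whenever $\eta t_k\le\frac18$. By (15), $\eta>0$. The last such index satisfies $1+t_k\ge1/(8\eta)$, so (15) gives $\frac18\le4Ms^2(8\eta)^{1/q}$. This is (18). ∎

## 4 Applications

We first recall some facts on linear elements. Let $L=-\partial_x^2$ on $(0,1)$ with Dirichlet conditions, and let $e_j=\sqrt2\sin(j\pi x)$. For $h=1/N$, let $\mathcal S_h\subset H_0^1(0,1)$ be the space of piecewise linear functions on the uniform mesh, with hat functions $\chi_n$. For $1\le j<N$, let $\psi_{j,h}$ be the nodal interpolant of $e_j$, normalized in $L^2$.

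The product $\langle\chi_n,e_l\rangle$ equals $e_l(nh)$ times a factor independent of $n$. By the orthogonality of the discrete sines,

$$\psi_{j,h}\ \text{ contains only the modes } e_l\ \text{ with }\ l\equiv\pm j\pmod{2N}.\tag{19}$$

So the $\psi_{j,h}$ form an orthonormal basis of $\mathcal S_h$, and they are also orthogonal for the quadratic forms of $L$ and $L^{-\beta}$. Write $\xi=j\pi$ and assume $h\xi\le1$. The usual interpolation estimates give

$$\|\psi_{j,h}-e_j\|\le Ch^2\xi^2,\qquad\|(\psi_{j,h}-e_j)'\|\le Ch\xi^2.\tag{20}$$

The mass and stiffness matrices give

$$\ell_h(\xi):=\|\psi_{j,h}'\|^2=\frac6{h^2}\,\frac{1-\cos h\xi}{2+\cos h\xi}=\xi^2+\frac{h^2\xi^4}{12}+O(h^4\xi^6).\tag{21}$$

In particular, $\ell_h(\xi)-\ell_{h/2}(\xi)=h^2\xi^4/16+O(h^4\xi^6)$.

### 4.1 Two coupled wave equations

Consider on $(0,1)$, with Dirichlet conditions, the system

$$u_{tt}-u_{xx}+L^{-\beta}y=0,\qquad y_{tt}-y_{xx}+L^{-\beta}u+y_t=0 .$$

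For $\beta=0$ this is the system of [10, Section 4.1] with unit coefficients. In the variables $v_1=(u+y)/\sqrt2$ and $v_2=(u-y)/\sqrt2$ it has the form (1), with $X=L^2(0,1)^2$, $Y=L^2(0,1)$ and

$$\mathcal A=\operatorname{diag}(L+L^{-\beta},\,L-L^{-\beta}),\qquad\mathcal B^*(v_1,v_2)=\frac{v_1-v_2}{\sqrt2}.$$

Since $L^{-\beta}\le L/\pi$, we have $\mathcal A\ge I$, and the norms of $V$ and $D(\mathcal A)$ are equivalent to those of $H^1$ and $H^2$. We choose

$$V_h=\mathcal S_{h/2}\times\mathcal S_h ,$$

which satisfies (4). The two meshes have different dispersion errors. At one frequency, this difference will cancel the coupling through which $u$ is damped.

**The continuous system satisfies (2).** The $e_j$ are orthogonal in $Y$, so we may treat one $j$ at a time. With $\xi=j\pi$, the frequencies are $\mu_{1,2}=(\xi^2\pm\xi^{1-p})^{1/2}$, and $\delta_j:=\mu_1-\mu_2\sim\xi^{-p}$. Consider the four functions

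$$e^{\pm i\mu_1t},\qquad\delta_j^{-1}\big(e^{\pm i\mu_1t}-e^{\pm i\mu_2t}\big).$$

Their Gram matrix in $L^2(0,1)$ is positive definite for each $j$. As $j\to\infty$, it tends by the Riemann–Lebesgue lemma to the direct sum of the Gram matrices of $\{1,it\}$ and $\{1,-it\}$. It is therefore uniformly positive definite. Writing $\dot v_m=\sum_\pm c_m^\pm e^{\pm i\mu_mt}e_j$ for $m=1,2$, we find

$$\int_0^1\|\dot v_1-\dot v_2\|^2dt\ge c\sum_\pm\big(|c_1^\pm-c_2^\pm|^2+\delta_j^2|c_2^\pm|^2\big)\ge c\,\xi^{-2p}\sum_{m,\pm}|c_m^\pm|^2 .$$

This is (2) with $T=1$. Moreover $|\mu_m-j\pi|\le1$, so the ordered frequencies satisfy the gap condition $\omega_{n+2}-\omega_n\ge\pi-2$, of the kind used in [10].

**A nearly undamped discrete mode.** Define $\xi_h$ by $h^2\xi_h^{p+3}=32$. Then $h\xi_h\to0$ as $h\to0$. Take $h$ small and $\xi=j\pi\le\xi_h$, and put $\psi_1=\psi_{j,h/2}$ and $\psi_2=\psi_{j,h}$. By (19), $(\psi_1,0)$ and $(0,\psi_2)$ are eigenvectors of $\mathcal A_h$, with eigenvalues

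$$\lambda_1=\ell_{h/2}(\xi)+\langle L^{-\beta}\psi_1,\psi_1\rangle,\qquad\lambda_2=\ell_h(\xi)-\langle L^{-\beta}\psi_2,\psi_2\rangle .$$

Both are $\sim\xi^2$.

Let $\psi_m^\perp$ be the part of $\psi_m$ orthogonal to $e_j$. By (19) its frequencies exceed $1/h$, and there $L^{-\beta}\le h^{p+1}L$. Hence, by (20),

$$\big|\langle L^{-\beta}\psi_m,\psi_m\rangle-\xi^{1-p}\big|\le h^{p+1}\|(\psi_m^\perp)'\|^2+\xi^{1-p}\|\psi_m^\perp\|^2\le C\big(h^{p+3}\xi^4+h^4\xi^6\big).$$

Now $h^2\xi^4\le32\xi^{1-p}$, $h^2\xi^2\le32\xi^{-p-1}$ and $h\le1/\xi$, so the right side is $O(\xi^{-p})$. With (20) and (21) we obtain

$$\lambda_1-\lambda_2=2\xi^{1-p}\Big(1-(\xi/\xi_h)^{p+3}\Big)+O(\xi^{-p}),\qquad\|\psi_1-\psi_2\|\le C\xi^{-p-1}.\tag{22}$$

Take $w=(\psi_1,\psi_2)/\sqrt2$. Then $\|w\|=1$, $s^2=(\lambda_1+\lambda_2)/2\sim\xi^2$ and $\|\mathcal A_hw\|\le2s^2$. Moreover

$$(\mathcal A_h-s^2)w=s\theta\,\frac{(\psi_1,-\psi_2)}{\sqrt2},\qquad\theta=\frac{\lambda_1-\lambda_2}{2s}.$$

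Since $\mathcal B\psi_1=(\psi_1,-\psi_1)/\sqrt2$, relation (17) holds with $g=\theta\psi_1$ and with $r$ the projection of $\theta(0,\psi_1-\psi_2)/\sqrt2$ onto $V_h$. Also $\mathcal B^*w=(\psi_1-\psi_2)/2$. By (22),

$$\|g\|^2+\|\mathcal B^*w\|^2+\|r\|\le C\big(\theta^2+\|\psi_1-\psi_2\|^2\big)\le C\xi^{-2p}D(\xi)^2,\qquad D(\xi):=1-\frac\xi{\xi_h}+\frac1\xi\le2 .$$

Lemma 3.2 now shows that if (15) holds, with any $q>0$, then

$$c_1\xi^{-2q}\le\varepsilon\xi^2+\frac{D(\xi)^2}{\kappa(\xi)}\,\xi^{-2p}\qquad\text{for all }\xi=j\pi\le\xi_h,\tag{23}$$

where $c_1>0$ depends only on $p,q,M$.

*Proof of Theorem 3.1(ii).* Choose $\xi\in(\xi_h-\pi,\xi_h]$. Then $D(\xi)\le C/\xi$, and the last term of (23) is $O(\xi^{-2p-2})$. Since $q<p+1$, it is absorbed when $h$ is small. Therefore

$$\varepsilon\ge c\,\xi_h^{-2q-2}\ge c'h^{\frac{4(q+1)}{p+3}}.\tag{24}$$

Now let $q=p$, and let $\xi$ be the first multiple of $\pi$ with $\tau\xi\ge16/c_1$. Then $\xi\le C/\tau$ and $4/\kappa(\xi)\le c_1/2$. If $\xi\le\xi_h$, then (23) gives $\varepsilon\ge\frac12c_1\xi^{-2p-2}$. If $\xi>\xi_h$, then (24) gives $\varepsilon\ge c\,\xi^{-2p-2}$. In both cases $\varepsilon\ge c\tau^{2p+2}$. ∎

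*Proof of Corollary 3.1.* We have $q_*=\max(p,\frac{p+1}2)$. For $q=q_*$ both exponents in (16) are at least $2$, so Theorem 3.1(i) applies.

Conversely, suppose that (15) holds uniformly for the present system with $\tau=h$ and $\varepsilon=2h^2$. In (23), let first $h\to0$ and then $\xi\to\infty$. This gives $q\ge p$. If $q<\frac{p+1}2$, then (24) applies and its exponent of $h$ is less than $2$, which contradicts $\varepsilon=2h^2$ for small $h$. ∎

**Remark 4.1.** The range (9) in Proposition 2.1 is also of optimal order. Suppose that (10) holds for this system with a fixed $C$ and some $\rho\ge2s$. Take $\zeta=\gamma(s)$ and $x=J^{-1}\varphi$, with $\varphi$ as in Lemma 3.2. By (11) and (22) we get $\kappa(\xi)\le C'D(\xi)$. For small $h$ this fails when $\xi\in(\xi_h-\pi,\xi_h]$, and it fails when $\tau\xi$ is large. Hence $\rho\le C''\min(\tau^{-1},h^{-1/(\beta+2)})$. This answers the question of [10, Remark 2.1] for the stationary inequality (10).

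### 4.2 The wave equation on a square

Let $\Omega=(0,1)^2$, with coordinates $(x,y)$, and consider

$$w_{tt}-\Delta w+b\,w_t=0\ \text{ in }\Omega,\qquad w=0\ \text{ on }\partial\Omega .$$

Here $0\le b\in L^\infty(\Omega)$, and $b\ge b_0>0$ on a nonempty open set $\mathcal O$. Thus $\mathcal A=-\Delta$ and $\mathcal B=\sqrt b$. The energy of classical solutions is $O(1/t)$, and it may decay faster, depending on $b$; see [4]. When $b$ is a positive constant for $x<x_1$ and zero for $x>x_1$, with $0<x_1<1$, Stahn [17] proved that the exact rate is $t^{-4/3}$.

For the lower bound we suppose that $b=0$ on a strip $(x_1,x_2)\times(0,1)$. Fix an interval $I=[x_-,x_+]\subset(x_1,x_2)$ with distinct dyadic endpoints, and let $N=1/h$ be a large power of $2$. Let $\mathcal S_{h/2}^I$ consist of the functions of $\mathcal S_{h/2}$ supported in $I$, and set

$$V_h=\mathcal S_h\otimes\mathcal S_h+\mathcal S_{h/2}^I\otimes\mathcal S_{h/2}.\tag{25}$$

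This is the space of continuous bilinear elements on the uniform grid after each cell of $I\times[0,1]$ has been cut into four. It contains $\mathcal S_h\otimes\mathcal S_h$, so it satisfies (4).

Trapping by nonuniform grids is known at frequencies of order $1/h$; see [14]. Here the refined strip will guide a well resolved wave, of frequency about $(|\log h|/h)^{1/2}$.

**Theorem 4.1.** *(i) For any spaces satisfying (4), any $q\ge1$ and any $a>0$, estimate (15) holds uniformly when $\varepsilon\ge a(\tau^{2q+2}+h^{q+1})$.*

*(ii) Suppose that $b$ vanishes on a strip as above, and let $V_h$ be given by (25). For every $q>0$ and $M>0$ there is $c>0$ such that, if (15) holds for some $h\le c$, $\tau\in(0,1]$ and $\varepsilon\ge0$, then*

$$\varepsilon\ge c\Big(\frac h{|\log h|}\Big)^{q+1}.$$

*In particular, in the setting of (ii) with $\tau\le h$ and $\varepsilon=h^2+\tau^2$, estimate (15) holds uniformly if and only if $q\ge1$.*

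*Proof.* (i) By Jaffard's theorem ([12]; see also [19, Section 8.5]), there are $T,C>0$ such that

$$\|u\|^2\le C\int_0^T\|e^{it\Delta}u\|_{L^2(\mathcal O)}^2\,dt,\qquad u\in L^2(\Omega).$$

For $u\in D(\mathcal A)$ we have $\|e^{it\Delta}u-e^{-its^2}u\|\le t\|(\mathcal A-s^2)u\|$. Hence $\|u\|\le C(\|(\mathcal A-s^2)u\|+\|\mathcal B^*u\|)$. This implies (8) with $p=1$, and Theorem 3.1(i) applies.

(ii) Let $d=\min(x_--x_1,\,x_2-x_+)$. Let $\xi=j\pi$ be the first positive multiple of $\pi$ such that

$$h\xi^2\ge\frac{20(q+1)}d\,|\log h| .$$

Then $\xi^2\sim|\log h|/h$. As $h\to0$ we have $h\xi\to0$ and $h\xi^2\to\infty$.

**The eigenfunction.** Let $\Pi$ be the projection that keeps the modes $e_l(y)$ with $l\equiv\pm j\pmod{2N}$. It is orthogonal both in $X$ and in $V$. By (19), each $\psi_{l,h}(y)$ and each $\psi_{l,h/2}(y)$ is either fixed or annihilated by $\Pi$. So $\Pi V_h\subset V_h$, and $\Pi$ commutes with $\mathcal A_h$.

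Let $s^2$ be the lowest eigenvalue of $\mathcal A_h$ on $\Pi V_h$, and let $w$ be a normalized eigenfunction. All the retained modes have $l\ge j$, so $s^2\ge\xi^2$. If $f_0$ is the tent function on $I$, the Rayleigh quotient of $f_0(x)\psi_{j,h/2}(y)$ gives $s^2\le\ell_{h/2}(\xi)+C$. Thus $s\sim\xi$. By (21), for small $h$ we can write

$$\ell_h(\xi)-s^2=\sigma^2,\qquad\tfrac15h\xi^2\le\sigma\le h\xi^2 .$$

In particular $\sigma h\to0$.

**Its decay outside the refined strip.** For $x$ outside the interior of $I$ we have $w=f(x)\psi_{j,h}(y)$ with $f\in\mathcal S_h$. Put $f_n=f(nh)$. Testing the eigenvalue equation with $\chi_n(x)\psi_{j,h}(y)$, for $0<nh<x_-$, gives $\int f'\chi_n'+\sigma^2\int f\chi_n=0$. This means

$$f_{n+1}+f_{n-1}=2f_n\cosh\vartheta,\qquad\cosh\vartheta=\frac{1+\sigma^2h^2/3}{1-\sigma^2h^2/6}\ge1+\frac{\sigma^2h^2}2 ,$$

where $\vartheta>0$. Hence $\vartheta\ge\sigma h/2$ for small $h$. Since $f_0=0$ at the boundary node, $f_n$ is a multiple of $\sinh n\vartheta$. Therefore $|f_n|\le e^{-\vartheta}|f_{n+1}|$ for $0\le nh<x_-$.

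Also $|f(x_-)|\le\|f'\|_{L^2(0,x_-)}\le\|w\|_V=s$. For $h\le d/2$ and $0\le x\le x_1$ we conclude that

$$|f(x)|\le s\,e^{-\vartheta(d-h)/h}\le s\,e^{-\sigma d/4}\le s\,h^{q+1}.$$

The same argument applies for $x_2\le x\le1$. Thus $\|\mathcal B^*w\|^2\le\|b\|_\infty s^2h^{2q+2}$.

**Conclusion.** Lemma 3.2 with $g=0$ and $r=0$ gives

$$c\,s^{-2q-2}\le4\varepsilon+\|b\|_\infty h^{2q+2}.$$

As $sh\to0$, the last term is absorbed for small $h$. Since $s^2\sim|\log h|/h$, this proves (ii). The last assertion follows from (i) when $q\ge1$ and from (ii) when $q<1$. ∎

For the damping of [17], keeping the rate $t^{-4/3}$ on the meshes (25) thus requires $\varepsilon\ge c(h/|\log h|)^{7/4}$, which is much more than $h^2$.

## 5 Further comments

1. The proof of Theorem 3.1(i) also applies with $V_h=V$, $h=0$ and $z^0\in D(\mathcal A)\times V$, the state space being $V\times X$. Lemma 2.2 then reduces to (8). In the time-discrete scheme of [10], the coefficient $(\Delta t)^2$ can therefore be lowered to $(\Delta t)^{4\beta+4}$ under (2) alone.

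2. Condition (5) is optimal over the class of all systems and spaces satisfying (2) and (4). A particular system on particular meshes may need less viscosity. In our example the frequencies come in close pairs, and we have not decided whether a uniform spectral gap lowers the threshold. Nor have we used the better accuracy of higher order elements.

3. For $q\ge1$, the two conditions on $h$ in Theorem 4.1 differ by a logarithmic factor. For $q<1$ only the necessary condition is proved. We do not know whether a viscosity of order $h^{7/4}$, with $\Delta t\le h$, restores the rate of [17] on all meshes.

4. The boundedness of $\mathcal B$ is used throughout Section 2 and in Lemma 3.1. Boundary feedbacks are not covered.
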